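# Exact Laplace margins in angular-radial models for multivariate extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular-radial models for multivariate extremes are often fitted to data standardised to Laplace margins, but the models need not have those margins themselves. We ask which of them do, when the radial tail is gamma with a constant shape parameter. An exponential radial tail never gives Laplace margins. For shape equal to the dimension $d$, we prove four results. If $d=2$, the gauge function is convex and the angular weight is continuous and positive, then Laplace margins force either asymptotic dependence in some corner or the limit set of independence. This dichotomy fails for every $d\ge3$. For the gauge function of a bivariate Gaussian copula, some angular weight (possibly discontinuous or with zeros) gives Laplace margins if and only if every continued fraction convergent of Kendall's tau has an odd denominator. Finally, the densities proportional to $e^{-g}$, with $g$ a convex gauge, that have Laplace margins are exactly those built from directed forests with $d$ edges.

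## 1 Introduction

### 1.1 Motivation

The semi-parametric angular-radial (SPAR) model of Mackay and Jonathan (2023) describes the extremes of a random vector by an angular density and a radial tail in each direction. Those authors recommend Laplace margins. On that scale, many copulas have radial tails of exponential type, whose scale parameter traces the boundary of the limit set of the sample cloud. They also propose a refined model with a gamma radial tail of shape $d$. Closely related models are used by Wadsworth and Campbell (2024) and Papastathopoulos et al. (2023).

Such a model specifies the density everywhere outside a bounded set. It therefore determines its own marginal tails, although these were fixed in advance by the standardisation. Classical extreme value theory has the same consistency problem and settles it with $d$ moment constraints on the spectral measure. We ask what the corresponding constraint is for SPAR models, and which dependence structures satisfy it.

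It is known that the margins can be wrong. On exponential margins, Leonelli and Gamerman (2026, Proposition 3) show that a bivariate family with exponential radial tails has marginal tails of order $x^{-1}e^{-x}$. Lee and Wadsworth (2025, Section 3) note the discrepancy for the gamma model and leave open whether the approach can be adapted to remove it. Under smoothness assumptions, they also show that a limit set with a sharp point at $(1,1)$ gives asymptotic dependence, following results of Balkema and Nolde (2012) for homothetic densities. The marginal constraint usually imposed is only that the limit set lies in the unit box and touches each face (e.g. Campbell and Wadsworth, 2024). We know of no earlier characterisation of the models whose margins are exact.

### 1.2 Definition of marginally exact models

Let $d\ge2$. For a random vector $\mathbf X\in\mathbb R^d$, put $R=\|\mathbf X\|_1$ and $\mathbf W=\mathbf X/R$, so that $\mathbf W$ lies on the $L^1$ unit sphere $\mathcal U_1$. A gauge function $g$ is continuous, positively homogeneous of order one, and positive away from the origin. Write $G=\{g\le1\}$. We consider models of the form

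$$f_{R,\mathbf W}(r,\mathbf w)=k(\mathbf w)\,r^{\alpha-1}\exp(-r g(\mathbf w)),\qquad r>\mu(\mathbf w). \tag{1}$$

The shape $\alpha>0$ is constant, the threshold $\mu\ge0$ is bounded, and the *angular weight* $k\ge0$ is integrable.

The case $\alpha=1$ is the SPAR model with generalised Pareto shape zero and scale $1/g$. The case $\alpha=d$ is the refined model for Laplace margins. If $k>0$ almost everywhere, then $G$ is the limit set of the sample cloud scaled by $\log n$ (see Nolde and Wadsworth, 2022, for background).

**Definition 1.** Model (1) is *marginally exact* if, for every $j$ and all sufficiently large $x$,
$$\Pr(X_j>x)=\Pr(X_j<-x)=\tfrac12e^{-x}.$$
It is *regular* if $k$ is continuous and strictly positive.

Exactness places no condition on the distribution below the threshold. Regularity holds when the threshold is continuous, and the angular density and threshold exceedance probability are continuous and positive.

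For an exact bivariate model, the tail dependence coefficient in the corner $(s_1,s_2)\in\{-1,1\}^2$ is
$$\chi=\lim_{x\to\infty}2e^{x}\Pr(s_1X_1>x,\ s_2X_2>x).$$
The corner is asymptotically dependent (AD) if $\chi>0$ and asymptotically independent (AI) if $\chi=0$.

### 1.3 Outline of the paper

Section 2 turns exactness into a condition on a measure on $\partial G$. Section 3 treats regular bivariate models with convex limit sets, Section 4 treats the Gaussian gauge, and Section 5 treats higher dimensions. Section 6 discusses the results and their limitations. The proofs are in Appendix A.

## 2 The marginal constraint

The *cone measure* on $\partial G$ is the image of $g(\mathbf w)^{-d}d\mathbf w$ under $\mathbf w\mapsto\mathbf w/g(\mathbf w)$. In the plane it is $|x\,dy-y\,dx|$.

Let $\nu$ be the image of $\Gamma(\alpha)k(\mathbf w)g(\mathbf w)^{-\alpha}d\mathbf w$ under the same map, and let $h$ be its density with respect to cone measure. For given $g$ and $\alpha$, choosing $k$ is equivalent to choosing $h$. The model is regular exactly when $h$ is continuous and positive.

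**Proposition 2.1.** *Model (1) is marginally exact if and only if $\alpha>1$ and every coordinate projection of $\nu$ has density*
$$p_\alpha(x)=\tfrac12(\alpha-1)(1-|x|)^{\alpha-2},\qquad |x|<1. \tag{2}$$
*In that case, let $\mathbf V\sim\nu$, and let $S$ be an independent gamma variable with shape $\alpha$ and unit scale. Then $S\mathbf V$ satisfies (1) for all $r>0$ and has standard Laplace margins on the whole real line.*

Sufficiency is the classical identity for the product of a beta and a gamma variable. Necessity shows that the exponential radial tail is never exact. The proposition also shows that a threshold gives no extra freedom, since every exact model extends to the origin.

When $d=\alpha=2$, the density (2) is uniform. Up to rescaling, the question is then whether the curve $\partial G$ supports a copula. Copulas on balls and ellipsoids have been studied by Devroye and Letac (2010) and Perlman and Wellner (2011).

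## 3 Convex limit sets in two dimensions

A bivariate max-stable distribution is either AD or independent. One motivation for working with limit sets is to describe the cases in between. For regular convex models, exact margins bring back a dichotomy of the classical kind.

**Theorem 3.1.** *Let $d=\alpha=2$. Suppose that model (1) is regular and marginally exact, and that $G$ is convex. Then $G$ meets each side of $[-1,1]^2$ in a single point, which is the midpoint or an endpoint of that side. Exactly one of the following holds.*

*(i) $G=\{|x|+|y|\le1\}$, the limit set of independence.*

*(ii) $G$ contains a corner of the square. At each such corner, the one-sided tangents have absolute slopes $c$ and $1/c$ for some $c\in(1,\infty)$, and the model is AD with $\chi=2/(1+c)$.*

The step from a sharp corner to a positive $\chi$ agrees with Lee and Wadsworth (2025, Proposition 1). The new conclusion is that the margins force such a corner to exist, unless (i) holds.

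**Example 1 (Exact AD models).** Case (ii) contains an infinite-dimensional family, obtained from the diagonal copulas of Fredricks and Nelsen (1997). Let $\delta$ be convex and continuously differentiable on $[0,1]$, with $\delta(0)=0$, $\delta(1)=1$ and $0<\delta'(0)<1<\delta'(1)<2$. For $T$ uniform on $[0,1]$, define $U_\pm$ by
$$\delta(U_+)=T=2U_--\delta(U_-).$$
Let $\mathbf V$ consist of $2U_--1$ and $2U_+-1$ in random order. Its margins are uniform.

The function $u\mapsto\delta^{-1}(2u-\delta(u))$ is concave and lies above the diagonal on $(0,1)$. So $\mathbf V$ lies on the boundary of a convex lens around the origin. The density $h$ is continuous and positive on each closed arc, and by symmetry its values agree where the arcs meet. The model $S\mathbf V$ is thus regular and exact. Its coefficients at $(-1,-1)$ and $(1,1)$ are $\delta'(0)$ and $2-\delta'(1)$, which can be any two numbers in $(0,1)$. ∎

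**Example 2 (Continuity of the weight is needed).** Let $0<a<1$ and $Y_i=\varepsilon_iE_i$ for $i=1,2$. Here $E_1,E_2$ are independent standard exponential variables, independent of the random signs $\varepsilon_i$, which satisfy $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_1\varepsilon_2=-a$. For $|z|<1$,
$$\mathbb E e^{z(Y_1+aY_2)}=\frac{\mathbb E[(1+\varepsilon_1z)(1+a\varepsilon_2z)]}{(1-z^2)(1-a^2z^2)}=\frac1{1-z^2}. \tag{3}$$
Hence $(Y_1+aY_2,\,aY_1+Y_2)$ is an exact model with $\alpha=2$. Its limit set is the rectangle with vertices $\pm(1,a)$ and $\pm(a,1)$, and $h$ is a positive constant on each side. The measure $\nu$ is one of the distributions of Ferguson (1995). ∎

**Example 3 (The shape matters).** Put $s(\theta)=\frac14(1+|\cos\theta|)^{1/2}$, and let $\Theta$ have the positive continuous density
$$m(\theta)=\tfrac12\left[s(\theta)-s(\theta+\pi/3)+s(\theta-\pi/3)\right]$$
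on the circle. Both $m(\theta)+m(-\theta)$ and $m(\pi/3+\theta)+m(\pi/3-\theta)$ equal $s(\theta)=p_{3/2}(\cos\theta)|\sin\theta|$. Therefore $\mathbf V=(\cos\Theta,\cos(\Theta-\pi/3))$ gives a regular exact model with $\alpha=3/2$ and an elliptical limit set. ∎

## 4 The Gaussian gauge

On Laplace margins, the Gaussian copula with correlation $\rho\in(-1,1)$ has gauge function
$$g_\rho(x,y)=\frac{|x|+|y|-2\rho\,\mathrm{sgn}(xy)\sqrt{|xy|}}{1-\rho^2}$$
(Mackay and Jonathan, 2023). Kendall's tau for this copula is $\tau=(2/\pi)\arcsin\rho$. We keep this gauge and allow any angular weight. For rational numbers we use the shorter of the two continued fraction expansions.

**Theorem 4.1.** *Let $d=\alpha=2$ and $g=g_\rho$. There is an integrable weight $k\ge0$ for which model (1) is marginally exact if and only if every continued fraction convergent of $|\tau|$ has an odd denominator.*

*When this holds, $k$ can be chosen bounded. It can also be chosen positive almost everywhere, provided that neither $|\tau|$ nor $1-|\tau|$ belongs to $\{1/3,1/5,1/7,\dots\}$.*

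If $|\tau|=[0;c_1,c_2,\dots]$, the condition says that $c_1$ is odd and all later partial quotients are even. The admissible correlations therefore form an uncountable, nowhere dense set of Lebesgue measure zero.

**Example 4.** The values $|\rho|=0$, $\sin(\pi/7)$, $1/2$ and $\sqrt3/2$ are admissible. So is the correlation with $\tau=1/\sqrt2=[0;1,2,2,\dots]$. No value with $1/2<|\rho|<\sqrt3/2$ is admissible. This range includes the value $\rho=0.6$ used for illustration by Mackay and Jonathan (2023). ∎

The reason for an arithmetic condition is as follows. The first margin constrains the total mass at the two ends of each vertical chord of $G$, and the second does the same for horizontal chords. Following the chords alternately gives the circle map of John (1941), also called the chess billiard (Nogueira and Troubetzkoy, 2020). For $g_\rho$ this map is conjugate to a rotation, and the theorem reduces to the next result.

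**Proposition 4.2.** *Let $0<b\le\pi/2$. The equation*
$$N(u)+N(u+b)=|\sin u|\quad\text{a.e.} \tag{4}$$
*has a measurable, non-negative, $\pi$-periodic solution if and only if Euclid's algorithm applied to $(\pi-b,b)$ produces only even quotients. If this holds and $\pi/b$ is not an integer, there is a solution that is positive almost everywhere.*

The proof uses the standard idea of renormalising a rotation. Boshernitzan and Ralston (2009) obtained a different parity condition on partial quotients from a positivity problem for rotations.

**Example 5 (Strict positivity is needed in Theorem 3.1).** For $b=2\pi/7$ the quotients are $2,2$, so (4) has a solution that is positive almost everywhere. Iterating (4) gives
$$N(u)=\tfrac12\sum_{i=0}^6(-1)^i|\sin(u+ib)|,$$
which is continuous. If $\Theta$ has density $\frac14[N(\theta)+N(b-\theta)]$, then $(\cos\Theta,\cos(\Theta-b))$ has uniform margins. We obtain an exact model with $\alpha=2$ and an elliptical limit set. Its weight is continuous and vanishes only on a null set. ∎

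## 5 Higher dimensions

### 5.1 Free angular weight

For $d\ge3$, the weight is a function of at least two variables, while the constraints are still functions of one. This allows exact models for an open family of polytopes.

**Theorem 5.1.** *Let $d\ge3$ and $0<a<1/d$. Define $M_0$ by $(M_0\mathbf u)_j=u_j+au_{j+1}$, with indices modulo $d$. For every matrix $M$ with unit diagonal that is sufficiently close to $M_0$, there is a regular, marginally exact model with $\alpha=d$ and $g(\mathbf x)=\|M^{-1}\mathbf x\|_1$. Its limit set is convex and differs from that of independence, and every pair of components is AI in all four corners.*

### 5.2 Homothetic densities

A common way to reduce the number of parameters is to tie the angular weight to the gauge, by using the homothetic density
$$f(\mathbf x)=\frac{e^{-g(\mathbf x)}}{d!\,\mathrm{vol}(G)} \tag{5}$$
(Balkema and Nolde, 2010; Papastathopoulos et al., 2023; Campbell and Wadsworth, 2024). This is model (1) with $\alpha=d$ and constant $h$. In each dimension, only finitely many convex gauges are then exact.

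**Theorem 5.2.** *The marginally exact densities of the form (5) with $G$ convex are precisely the densities of the vectors*
$$X_j=E_{\mathrm{head}(j)}-E_{\mathrm{tail}(j)},\qquad j=1,\dots,d.$$
*Here $j$ runs over the edges of a forest with oriented edges, and the $E_v$ are independent standard exponential variables indexed by its vertices.*

**Example 6.** For $d=2$, two disjoint edges give independence. Two adjacent edges give $(E_0-E_1,E_0-E_2)$, up to changes of sign. This vector has $\chi=2/3$ at $(1,1)$. Its limit set is the triangle with vertices $(1,1)$, $(-1,0)$ and $(0,-1)$, which is also the limit set of the Joe copula with parameter 2. ∎

## 6 Discussion and conclusions

### 6.1 Main findings

For model (1), the counterpart of the classical moment constraints is condition (2), which prescribes $d$ whole distributions. With $\alpha=d=2$, it confines regular convex models to the two cases of Theorem 3.1, and it rules out the Gaussian gauge for almost every correlation. With $\alpha=d\ge3$, it can be met on an open family of pairwise AI polytopes.

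### 6.2 Implications for statistical inference

For an inadmissible gauge and shape, no choice of threshold or angular density gives exact margins. Exactness then requires a change to the radial model, and Example 3 shows that freeing the gamma shape can matter. Example 1 provides exact AD models that are easy to simulate. Condition (2) can also be checked on a fitted model without any radial integration.

Our results concern exact equality. They do not imply that the marginal errors of a fitted model are large at levels of practical interest.

### 6.3 Future work

We have not treated generalised Pareto or gamma shapes that vary with angle. The latter arise in the asymptotic form of the Gaussian copula itself. We also do not know the analogue of Theorem 4.1 for general $\alpha$ or for $d\ge3$.

## Appendix A: Proofs

### Proof of Proposition 2.1

Under the substitution $s=rg(\mathbf w)$, $\mathbf v=\mathbf w/g(\mathbf w)$, formula (1) becomes the product of the gamma law and $\nu$. Let $\nu_j$ be the $j$th projection of $\nu$. For $x>\sup\mu$, the event $X_j>x$ lies above the threshold, so
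$$\Pr(X_j>x)=\int_{v>0}\Pr(S>x/v)\,\nu_j(dv).$$
Differentiating shows that the upper tail is exact if and only if, for all large $x$,
$$\int_{v>0}v^{-\alpha}e^{-x/v}\,\nu_j(dv)=\tfrac12\Gamma(\alpha)x^{1-\alpha}e^{-x}. \tag{A.1}$$
The lower tail is treated in the same way, and $\nu_j(\{0\})=0$. The left side of (A.1) is a Laplace transform in the variable $t=1/v$, so it determines $\nu_j$ on $(0,\infty)$.

If $\alpha<1$, multiply (A.1) by $e^x$. The left side becomes convex in $x$ and the right side strictly concave, which is impossible.

If $\alpha=1$, then $\nu_j=\frac12(\delta_{-1}+\delta_1)$ for every $j$. So $\nu$ is a non-zero measure on a finite set, which contradicts its absolute continuity.

If $\alpha>1$, the right side equals $\frac12(\alpha-1)\int_1^\infty(t-1)^{\alpha-2}e^{-xt}dt$. Substituting $t=1/v$ shows that (A.1) is equivalent to (2) on the positive half-line. When (2) holds, $\nu$ has mass one and (A.1) holds for all $x>0$. This gives the last assertion. ∎

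### Proof of Theorem 3.1

The measure $\nu$ has support $\partial G$ and uniform margins. Hence both projections of $G$ equal $[-1,1]$. A vertical or horizontal boundary segment would give a margin an atom, so $G$ meets each side of the square in one point.

Write $G=\{(x,y):-\beta_-(x)\le y\le\beta_+(x)\}$ with $\beta_\pm$ concave. On the two arcs, cone measure is $J_\pm(x)\,dx$, where
$$J_\pm(x)=\beta_\pm(x)-x\beta_\pm'(x)\ge\beta_\pm(0)>0.$$
Let $h_\pm(x)$ be the values of $h$ on the arcs. The first margin gives
$$h_+(x)J_+(x)+h_-(x)J_-(x)=\tfrac12. \tag{A.2}$$
This holds almost everywhere, and hence for all one-sided limits.

The jump of $J_\pm$ at $x$ is $x$ times the drop in the slope of $\beta_\pm$. Both drops are non-negative, and $h_\pm$ are continuous and positive. So (A.2) forces both drops to vanish when $0<|x|<1$. The same argument applies to the second margin. Thus $G$ has a unique supporting line at every boundary point with $0<|x|<1$ or $0<|y|<1$.

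Equation (A.2) also bounds $J_\pm$, so both arcs reach the contact point $(1,y_0)$ with finite slope. That point therefore has more than one supporting line, and so $y_0\in\{-1,0,1\}$. The other three sides are treated identically.

If all four contact points are midpoints, convexity gives $|V_1|+|V_2|\ge1$. Since $\mathbb E(|V_1|+|V_2|)=1$, equality holds on the support $\partial G$. This is case (i).

Otherwise $G$ contains a corner, which we may take to be $(1,1)$. The slope bounds in both coordinates show that the lower and upper arcs arrive there with finite positive slopes $c_1$ and $1/c_2$. Since the origin is interior, $c_1,c_2>1$. Taking limits at the corner in (A.2), and in its analogue for the second margin, gives
$$h(1,1)(c_1-1/c_2)=\tfrac12=h(1,1)(c_2-1/c_1).$$
Hence $c_1=c_2=c$. Adding the contributions of the two arcs, we find as $s\to0^+$ that
$$\Pr(\min(V_1,V_2)>1-s)\sim 2h(1,1)(c-1)\frac sc=\frac{2}{1+c}\Pr(V_1>1-s).$$
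Finally, condition on $S$ in $\Pr(S\min(V_1,V_2)>x)$ and $\Pr(SV_1>x)$. For each $\epsilon>0$, the event $S>(1+\epsilon)x$ has probability $o(e^{-x})$. The ratio of the two probabilities therefore tends to $2/(1+c)$. ∎

### Proof of Proposition 4.2

Identities and inequalities between functions hold almost everywhere, and limits are essential limits. Put
$$\gamma(a,b)=\tfrac12\left(1+\tan\tfrac a2\tan\tfrac b2\right).$$
Let $0<b\le a$ and $a+b\le\pi$, so that $\frac12<\gamma(a,b)\le1$. For a bounded measurable function $y$ on $(0,a)$, write $y^*(u)=\gamma(a,b)\sin u-y(u)$. We say that $y$ *solves* $\mathcal P(a,b)$ if

- (P1) $y(u)+y(u+b)=\sin u$ on $(0,a-b)$;
- (P2) $y(u)=y(b-u)$ on $(0,b)$;
- (P3) $y^*(u)=y^*(a-u)$ on $(0,a)$.

A solution is *good* if $y\ge0$ and $y^*\ge0$.

**Step 1: reformulation.** Take $a=\pi-b$, so that $\gamma(a,b)=1$. If $N\ge0$ solves (4), then so does $N(b-\cdot)$. By averaging, we may assume that $N(u)=N(b-u)$. The restriction $y$ of $N$ to $(0,a)$ then has $y^*(u)=N(u+b)$, and it is a good solution of $\mathcal P(a,b)$.

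Conversely, let $y$ be a good solution. Define a $\pi$-periodic function by
$$N=y\ \text{ on }(0,b),\qquad N(u+b)=y^*(u)\ \text{ for }0<u<a. \tag{A.3}$$
By (P1), $N=y$ on all of $(0,a)$, so (4) holds there. For $u=\pi-s$ with $0<s<b$, the left side of (4) is $y^*(a-s)+y(b-s)=\sin s$. So (4) holds on a full period.

**Step 2: one step of Euclid's algorithm.** Consider a general pair $(a,b)$. A function satisfying (P1) is determined by its values on $(0,b)$, which may be chosen freely. It has the form
$$y(u)=\frac{\sin(u-b/2)}{2\cos(b/2)}+C(u),$$
where $C$ extends to $\mathbb R$ with $C(u+b)=-C(u)$. For $|t|<\pi$,
$$\gamma(t,b)\sin u-y(u)=\frac{\tan(b/2)}{2\cos(t/2)}\cos(u-t/2)-C(u). \tag{A.4}$$
Condition (P2) is equivalent to
$$C(b-u)-C(u)=\sin u-\tan(b/2)\cos u,\qquad 0<u<b. \tag{A.5}$$
By (A.4), condition (P3) says that $C(u)=C(a-u)$ on $(0,a)$. Since $a\ge b$, this identity then holds on $\mathbb R$.

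Write $a=2\ell b+t$, with $\ell\ge1$ an integer and $-b\le t<b$. The quotient $\lfloor a/b\rfloor$ is even exactly when $t\ge0$. Since $C$ has period $2b$, condition (P3) is equivalent to
$$C(u)=C(t-u). \tag{A.6}$$
It suffices to check (A.6) on $(0,b)$. There are three cases.

*(a) If $t=0$, then taking $y=0$ on $(0,b)$ gives a solution.* Condition (P2) is trivial, and $C(-u)=-C(b-u)=C(u)$ on $(0,b)$.

*(b) If $t>0$, then $y$ solves $\mathcal P(a,b)$ if and only if $z=\gamma(b,t)\sin-\,y$, restricted to $(0,b)$, solves $\mathcal P(b,t)$.*

Here $z^*=y$, so (P2) for $y$ is (P3) for $z$. By (A.4), identity (A.6) on $(0,t)$ is (P2) for $z$. On $(t,b)$, identity (A.6) says that $C(u+t)+C(b-u)=0$ for $0<u<b-t$. Given (A.5), formula (A.4) yields
$$z(u)+z(u+t)=\tan(b/2)\cos u-C(u)-C(u+t)=\sin u-[C(b-u)+C(u+t)].$$
So this remaining part of (A.6) is (P1) for $z$.

*(c) If $t<0$, then no solution has $y/\sin$ confined to an interval of length one.*

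If $t=-b$, then (A.6) gives $C(u)=C(b-u)$, which contradicts (A.5). Otherwise put $c=-t\in(0,b)$, and suppose that $y/\sin$ is bounded. Then $y(u)\to0$ as $u\to0^+$. By (P3), $y(u)/\sin u\to\gamma(a,b)$ as $u\to a^-$.

For $0<u<b-c$, we have $y(u+c)=y(b-c-u)$ by (P2), and $C(b-c-u)=-C(u)$ by (A.6). Hence
$$y(u)+y(u+c)=\frac{\sin(u-b/2)+\sin(b/2-c-u)}{2\cos(b/2)}\longrightarrow-\gamma(b,c)\sin c,\qquad u\to0^+.$$
The essential range of $y/\sin$ thus contains both $\gamma(a,b)>\frac12$ and $-\gamma(b,c)<-\frac12$. This proves (c).

**Step 3: necessity.** A good solution of $\mathcal P(\pi-b,b)$ has $0\le y/\sin\le1$. In case (b), $z/\sin=\gamma(b,t)-y/\sin$. So confinement to an interval of length one passes from each pair in Euclid's algorithm to the next. By (c), there can be no first odd quotient.

**Step 4: lifting good solutions.** Suppose that $t\ge0$. Construct $y$ from (a) if $t=0$, and from a good solution $z$ through (b) if $t>0$. In both cases $0\le y\le\gamma(b,t)\sin$ on $(0,b)$. We claim that $y^*>0$ on $(0,a)$.

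On $(0,b)$, this follows from $\gamma(a,b)>\gamma(b,t)$. Since $a\ge2b$, we also have $\gamma(a,b)\ge\gamma(2b,b)=1/(2\cos b)$. For $0<u<b$, this gives
$$y^*(u+b)=\gamma(a,b)\sin(u+b)-\sin u+y(u)\ge\frac{\sin(b-u)}{2\cos b}>0.$$
For $2b<u\le a/2$, formula (A.4) with $a$ in place of $t$ gives $y^*(u)\ge y^*(u-2b)$. So the claim holds on $(0,a/2)$, and by (P3) on $(0,a)$.

Finally, $y(u+b)=\sin u-y(u)\ge y^*(u)>0$ for $0<u<a-b$. Hence $y$ is good.

**Step 5: sufficiency.** Suppose that all quotients of $(a,b)$ are even. If the algorithm terminates, Step 4 and induction give a good solution.

Otherwise, choose $(a_i,b_i)\to(a,b)$ with $a_i+b_i=a+b$, where $a_i/b_i$ runs through the convergents of $a/b$. These pairs have good solutions $y_i$, with values in $[0,1]$. Extend them by zero and take a weak-* limit in $L^\infty(\mathbb R)$ along a subsequence. Test against continuous functions with compact support in the relevant open intervals. This shows that the limit satisfies (P1)–(P3) and both inequalities. By Step 1, equation (4) has a non-negative solution.

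If $\pi/b$ is not an integer, the first remainder $t$ is positive. Choose the good solution $z$ of $\mathcal P(b,t)$ by applying Step 4 to that pair, and then lift it to $y$. We have $y=z^*>0$ on $(0,b)$ and $y^*>0$ on $(0,a)$. So the function (A.3) is positive. ∎

### Proof of Theorem 4.1

Let $\rho=\cos\phi$ with $0<\phi<\pi$. The curve $g_\rho=1$ is parametrised by
$$\mathbf v(\theta)=(s|s|,\,t|t|),\qquad s=\cos\theta,\quad t=\cos(\theta-\phi).$$
Cone measure is $2\sin\phi\,|st|\,d\theta$. Choosing $k$ is therefore equivalent to choosing an integrable, $2\pi$-periodic density $m\ge0$ for $\theta$. By Proposition 2.1, the model is exact if and only if
$$m(\theta)+m(-\theta)=\tfrac12|\sin2\theta|=m(\phi+\theta)+m(\phi-\theta)\quad\text{a.e.} \tag{A.7}$$

If $m$ solves (A.7), then so does $m(\phi-\cdot)$. Their average $\bar m$ satisfies $\bar m(\theta)+\bar m(\theta+\phi)=\frac12|\sin2\theta|$. Average $\bar m$ over the four shifts by multiples of $\pi/2$, and put $N(u)=2\bar m(u/2)$. This is a non-negative $\pi$-periodic solution of (4) with shift $2\phi$. Conversely, such an $N$ gives the solution
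$$m(\theta)=\tfrac14[N(2\theta)+N(2\phi-2\theta)]$$
of (A.7).

The shift is $2\phi=\pi(1-\tau)$. It matters only modulo $\pi$, and its sign can be changed by reflecting $N$. We may therefore replace it by $b=\pi\min(|\tau|,1-|\tau|)$. If $\tau=0$, take $N=\frac12$. Otherwise Proposition 4.2 applies.

Let $e_1,e_2,\dots$ be the quotients of $(\pi-b,b)$. Then $|\tau|=[0;e_1+1,e_2,\dots]$ if $|\tau|\le\frac12$, and $|\tau|=[0;1,e_1,e_2,\dots]$ otherwise. The denominators of $[0;c_1,c_2,\dots]$ satisfy $q_0=1$, $q_1=c_1$ and $q_i=c_iq_{i-1}+q_{i-2}$. They are all odd exactly when all the $e_i$ are even. This proves the criterion, and the positivity statement follows from that in Proposition 4.2.

Finally, (A.7) gives $m\le\min(|s|,|t|)$. Since $s$ and $t$ have no common zero, $m/|st|$ is bounded, and hence so is $k$. ∎

### Proof of Theorem 5.1

Let $Q$ be the uniform probability measure on $\mathcal U_1$, and write $\mathbf v=M\mathbf u$. This map sends $Q$ to a multiple of cone measure. For a function $h$ on $\mathcal U_1$, let $P_j^Mh$ be the density of $v_j$ under $h\,dQ$. It is computed by integrating over the slices $\{v_j=x\}$ of the facets.

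By Proposition 2.1, we need a continuous $h>0$ with $P_j^Mh=p_d$ for all $j$. It suffices to find one for all large $n$, along an arbitrary sequence $M_n\to M_0$ of matrices with unit diagonal.

**Step 1: geometry.** The following two facts hold for $M$ near $M_0$.

(F1) Each facet of $G$ lies in a hyperplane $\mathbf c\cdot\mathbf v=1$, with $\mathbf c=M^{-\top}\boldsymbol\varepsilon$ for a sign vector $\boldsymbol\varepsilon$. No $c_i$ vanishes, since at $M_0$ we have $|c_i-\varepsilon_i|\le a/(1-a)<1$. So any $d-1$ of the $v_i$ are coordinates on the facet.

At the vertices of a facet, $v_j$ takes values close to $\pm1,\pm a,0,\dots,0$, with $d-2$ zeros. Hence $v_j$ is not constant on any face of dimension $d-2$. In these coordinates, the indicator of the slice $\{v_j=x\}$ is therefore continuous in $(M,x)$ as an element of $L^1(\mathbb R^{d-2})$.

(F2) If $|u_j|\le\frac12$, then $|v_j|<0.7$. The sets $\{|v_j|\ge0.7\}$ are thus disjoint for different $j$. Within them, the slices are homothetic about the vertices $\pm M\mathbf e_j$. So $P_j^M1/p_d$ is constant on $0.7\le|x|<1$, and this constant is bounded away from zero and infinity.

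**Step 2: an approximate solution.** Let
$$h_0(\mathbf u)=1-a\sum_i\mathrm{sgn}(u_iu_{i+1})\in[1-da,\,2].$$
If $\mathbf U$ has density $h_0$, then $S\mathbf U=(\varepsilon_iE_i)_i$. The $E_i$ are independent standard exponential variables, independent of the signs, with $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i\varepsilon_{i+1}=-a$. By (3) and Proposition 2.1, $P_j^{M_0}h_0=p_d$.

Choose continuous functions $h_n$ with the same bounds as $h_0$, converging to $h_0$ locally uniformly on the open facets. By (F1) and dominated convergence, $P_j^{M_n}h_n\to p_d$ uniformly. By (F2), the ratio $q_{j,n}=p_d/P_j^{M_n}h_n$ extends continuously to $0.7\le|x|\le1$, where it lies between fixed positive constants.

Let $\eta$ be continuous with values in $[0,1]$, equal to $0$ for $|x|\le0.7$ and to $1$ for $|x|\ge0.8$. Put
$$\tilde h_n=h_n\prod_j\left[1+\eta(v_j)\,(q_{j,n}(v_j)-1)\right].$$
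These functions are continuous, lie between fixed positive constants, and converge to $h_0$ locally uniformly on the open facets. So the errors $r_{j,n}=p_d-P_j^{M_n}\tilde h_n$ tend to zero uniformly. By (F2), they vanish for $|x|\ge0.8$. Their integrals do not depend on $j$.

**Step 3: a correction operator.** Let $I=[-0.9,0.9]$ and $\psi(x)=\max(0.9-|x|,0)$. For $\varphi\in C(I)^d$, define the continuous function
$$H\varphi=\prod_i\psi(v_i)\sum_l\varphi_l(v_l),$$
taken to be zero where the product vanishes. Define $T^M$ on $C(I)^d$ by $P_j^MH\varphi=\psi\,(T^M\varphi)_j$, that is, by omitting the factor $\psi(v_j)$ from the slice integral. Its range lies in the subspace
$$\mathcal E=\Big\{f\in C(I)^d:\int\psi f_1=\dots=\int\psi f_d\Big\},$$
which has codimension $d-1$.

By (F1), the terms of $(T^M\varphi)_j$ with $l\ne j$ are integral operators whose kernels depend continuously in $L^1$ on $(M,x)$. This uses $d\ge3$, so that $v_j$ and $v_l$ can both be coordinates on a facet. These operators are compact by the Arzelà–Ascoli theorem. The term $l=j$ is multiplication by $P_j^M[\prod_{i\ne j}\psi(v_i)]$, which is continuous in $(M,x)$. In particular, $T^M$ is norm-continuous in $M$.

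Now take $M=M_0$ and $x\in I$. Set $u_j=s$ and $u_i=\pm(1-|s|)/(d-1)$ for $i\ne j$. For one of the two signs, the equation $v_j=x$ has a solution with $0<|s|<1$. This point lies in an open facet and has $|v_i|<0.7$ for all $i\ne j$. So the multiplier is positive on $I$, and $T^{M_0}$ is a Fredholm operator of index zero.

If $T^{M_0}\varphi=0$, then
$$\int\prod_i\psi(v_i)\Big(\sum_l\varphi_l(v_l)\Big)^2dQ=\sum_j\int\varphi_j\,\psi\,(T^{M_0}\varphi)_j=0.$$
Hence $\sum_l\varphi_l(v_l)=0$ wherever all $|v_l|<0.9$. For $|x|<0.9$, start at the point just constructed, and vary $v_j$ and two other coordinates subject to the equation of the facet. The identity becomes a local Pexider equation $A(s)+B(t)=D(s+t)$, whose continuous solutions are affine. So $\varphi_j$ is affine near $x$, and hence on $I$.

The affine function $\sum_l\varphi_l(v_l)$ vanishes near the centre of every facet, so it vanishes identically. The kernel therefore consists of the constant vectors with sum zero, and has dimension $d-1$. It follows that the range of $T^{M_0}$ is $\mathcal E$.

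**Step 4: conclusion.** Fix a closed complement of this kernel. For $M$ near $M_0$, the operator $T^M$ maps it isomorphically onto $\mathcal E$, with uniformly bounded inverse. The vector $(r_{j,n}/\psi)_j$ belongs to $\mathcal E$ and tends to zero. It therefore equals $T^{M_n}\varphi^{(n)}$ for some $\varphi^{(n)}\to0$. For large $n$, the function $h=\tilde h_n+H\varphi^{(n)}$ is continuous and positive, and it has the required margins.

The vertices of $G$ have $L^1$ norm greater than one, so $G$ is not the limit set of independence. By (F2), for $i\ne j$,
$$\Pr(|X_i|>x,\ |X_j|>x)\le\Pr(S>x/0.7)=o(e^{-x}).$$
So every pair is AI in all four corners. ∎

### Proof of Theorem 5.2

The density (5) is that of $S\mathbf U$, where $\mathbf U$ is uniform on $G$ and $S$ is an independent gamma variable with shape $d+1$. The one-dimensional calculation (A.1) applies to this product. Exactness thus implies that each $U_j$ has density $p_{d+1}$.

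In particular, $\max_Gx_j=1$, the set $G\cap\{x_j\ge0\}$ has volume $\mathrm{vol}(G)/2$, and the section $G\cap\{x_j=0\}$ has $(d-1)$-volume $d\,\mathrm{vol}(G)/2$. Take a point of $G$ with $x_j=1$. The cone joining it to this section lies in $G\cap\{x_j\ge0\}$ and has the same volume, so the two sets coincide.

Hence exactly one extreme point of $G$ has $x_j>0$, and there $x_j=1$. Likewise, exactly one has $x_j<0$, and there $x_j=-1$. Join the second to the first by an oriented edge $j$. The origin is not extreme, so every extreme point is an end of some edge. The extreme points are then the rows of the signed incidence matrix $B$ of this graph. Since $G$ has interior points, the $d$ columns of $B$ are linearly independent. So the graph is a forest, and $G$ is the convex hull of the rows of $B$.

It remains to show that, for any oriented forest, $\mathbf X=B^\top\mathbf E$ has density (5) for this $G$. Isolated vertices play no role and may be discarded. The gauge of $G$ is
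$$g(\mathbf x)=\min\Big\{\sum_ve_v:\ \mathbf e\ge\mathbf 0,\ B^\top\mathbf e=\mathbf x\Big\}.$$
The solutions of $B^\top\mathbf e=\mathbf x$ differ by a constant on each tree. Let $\mathbf e^0$ be the solution whose minimum on each tree is zero. The non-negative solutions are obtained from it by adding a non-negative constant on each tree. So $g(\mathbf x)=\sum_ve_v^0$.

Integrating $\exp(-\sum_ve_v)$ over these constants shows that the density of $\mathbf X$ is proportional to $e^{-g(\mathbf x)}$. Each $X_j$ is a difference of two independent standard exponential variables, and so is standard Laplace. ∎
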